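# The price of unknown variance in model selection under structural constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian regression with a known noise variance, Abramovich & Grinshtein (2013) obtained an adaptive risk bound in which structural constraints enter only through the numbers of admissible models. We study the *price* of not knowing the variance: the smallest factor by which this bound, required at all model sizes including zero, has to be inflated. For nearly-orthogonal designs and arbitrary constraints we determine the price within a factor of order $\ln n$, where $n$ is the sample size. It is governed by the threshold at which randomly deleting predictors leaves a subset of an admissible model, and both our upper and lower bounds are attained. Counting models is then no longer enough. Two sets of constraints that admit nearly saturated models can have equally many models of every size, while the price is bounded for one and of order $n$ for the other. For models of size at most $n/\ln^2n$ and the least favourable design, counting is enough: the price is of order $\min\{n,N^{2/n}\}$ for every family of $N$ such models.

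## 1 Introduction

Suppose that we observe
$$
\mathbf y=X\beta+\sigma g,\qquad g\sim N(0,I_n), \tag{1}
$$
where $X$ is an $n\times p$ design matrix of rank $r\ge1$ with columns $X_1,\dots,X_p$. The goal is to estimate $X\beta$ under the quadratic loss. The support of $\beta$ lies in one of the *admissible* models, which form a known family $\Omega$ of subsets of $\{1,\dots,p\}$. Ordered, hierarchical and group selection are typical examples.

Let $m(k)$ be the number of admissible models of size $k$. Abramovich & Grinshtein (2013) constructed a penalized least squares estimator with a risk bound of order $\sigma^2\min\{k+\ln m(k),r\}$, valid simultaneously for sparse and dense models. They showed that it is minimax up to a logarithmic factor for nearly-orthogonal designs. Their main message is that only the numbers $m(k)$ matter. The estimator uses $\sigma$, and their paper closes by suggesting that an unknown $\sigma$ be estimated or given a prior. We ask how far their result can be extended in this direction by any method.

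Two facts are known. Baraud, Giraud & Huet (2009) showed that known-variance bounds survive if the dimensions of the models and the logarithms of their numbers are at most a fixed fraction of $n$. Verzelen (2012) proved that they fail for complete selection of $k\le\min\{p^{1/3},n/2\}$ predictors from a Gaussian design when $k\ln(p/k)$ is large relative to $n$. His bounds contain the factor $\exp\{Ck\ln(p/k)/n\}$ with unspecified constants $C$; see also Proposition 2.2 of Giraud, Huet & Verzelen (2012). We know of no lower bound for general structural constraints.

Our main result covers all constraints and all nearly-orthogonal designs. Delete each predictor independently with probability $t$, and let $\Pi(t)$ be $t^{n-p}$ times the probability that the remaining predictors fit into an admissible model. Let $t_*$ solve $nt_*^2\Pi(t_*)=1$. Up to constants, the price of unknown variance lies between
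$$
\max\{1,\ (t_*^2\ln n)^{-1}\}\qquad\text{and}\qquad\max\{\ln n,\ t_*^{-2}\}.
$$
Each of these bounds is attained, so $t_*$ determines the price to this accuracy and no better. The numbers $m(k)$, on the other hand, can leave it anywhere between a constant and order $n$.

For nearly-orthogonal designs an unbounded price arises only when nearly saturated models are admissible. For $p\gg n$ it also arises for sparse models. We show that for every family of $N$ models of size at most $n/\ln^2n$, the largest price over all designs is of order $\min\{n,N^{2/n}\}$. In this range of sizes, this identifies the exponent in Verzelen's phenomenon and extends it to arbitrary constraints.

Section 2 defines the price and gives a plug-in selection rule. Section 3 contains the main results and examples, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Model selection with an unknown variance

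Throughout, $n\ge3$ and $\Omega$ contains the null model $\emptyset$. We call $\beta$ admissible if its support is contained in some $M\in\Omega$. Put
$$
N(k)=\sum_{j\le k}m(j),\qquad R(k)=\min\{1+k+\ln N(k),\ r\}.
$$
For $k\ge 1$ and nondecreasing $m(\cdot)$, $R(k)$ has the order of the bound of Abramovich & Grinshtein (2013). Cumulative counts are needed in general, since the class of models of size at most $k$ includes the smaller ones.

The *price of unknown variance* $A=A(X,\Omega)$ is the infimum of the numbers $a\ge1$ for which some estimator $\hat\mu(\mathbf y)$ satisfies
$$
E\|\hat\mu-X\beta\|^2\le a\,\sigma^2R(|M|)\quad\text{for all }M\in\Omega,\ \operatorname{supp}\beta\subset M,\ \sigma>0. \tag{2}
$$
The estimator $\hat\mu=\mathbf y$ shows that $1\le A\le n$.

All our other upper bounds use the penalized least squares rule of Birgé & Massart (2001) with a deliberately conservative estimate $\hat\sigma$. The candidate subspaces are $V=\operatorname{span}\{X_j:j\in M\}$ for $M\in\Omega$, with weights $D_V=1+|M|+\ln N(|M|)$, and the range of $X$, with weight $r$. Let $P_V$ be the orthogonal projection onto $V$. We take $\hat\mu=P_{\hat V}\mathbf y$, where $\hat V$ minimizes
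$$
\|\mathbf y-P_V\mathbf y\|^2+16\hat\sigma^2D_V. \tag{3}
$$

**Lemma 1.** *Suppose that $P(\hat\sigma<\sigma)\le\alpha$ and $E\hat\sigma^2\le B^2\sigma^2$ for all admissible $\beta$ and all $\sigma>0$. Then the rule (3) satisfies (2) with $a=C(1+B^2+n\alpha)$, where $C$ is universal.*

The choice $\hat\sigma=\sigma$ recovers the known-variance bound. Estimating $\sigma$ from residuals and applying a union bound, in the spirit of Baraud, Giraud & Huet (2009), gives the following baseline.

**Proposition 1 (covering bound).** *Let $\mathcal V$ be a finite family of proper subspaces of $\mathbb R^n$ whose union contains $X\beta$ for all admissible $\beta$. For a universal $C$ and all $0<t\le1$,*
$$
A\le C\max\Big\{t^{-2},\ n\sum_{V\in\mathcal V}t^{\,n-\dim V}\Big\}.
$$

## 3 Main results

### 3.1 Bounds for nearly-orthogonal designs

We call $X$ *nearly-orthogonal* if $p\le n$ and the condition number of $X'X$ is at most a fixed $\kappa\ge1$. In Sections 3.1 and 3.2, all constants, including those implicit in $\asymp$, depend only on $\kappa$.

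Abramovich & Grinshtein (2013) require instead that the ratio $\tau[r]$ of the smallest and largest $r$-sparse eigenvalues of $X'X$ be at least $1/\kappa$. For $r>\kappa$ this is the same condition. Indeed, if $p>r$, take a linear dependence among $r+1$ columns and drop the term whose coefficient is smallest in absolute value. The remaining combination shows that $\tau[r]\le1/r$.

Write $[n]=\{1,\dots,n\}$. The indices $p+1,\dots,n$ represent the residual degrees of freedom and belong to no model. Define the increasing family
$$
\mathcal U=\{W\subset[n]:\ [n]\setminus W\subset M\text{ for some }M\in\Omega\}.
$$
Let $W_t$ contain each element of $[n]$ independently with probability $t$, and set $\Pi(t)=P(W_t\in\mathcal U)$.

**Theorem 1 (upper bound).** *For every nearly-orthogonal design, every $\Omega$ and every $0<t\le1$,*
$$
A\le C\max\{n\Pi(t),\ t^{-2},\ \ln n\}.
$$

**Theorem 2 (minimax lower bound).** *For every nearly-orthogonal design, every $\Omega$ and every $0<t\le1$,*
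$$
A\ge c\min\Big\{n\Pi(t),\ \frac1{t^2\ln n}\Big\}.
$$

The proof of Theorem 2 uses only two consequences of (2): the risk is at most $a\sigma^2$ at $\beta=0$, and at most $an\sigma^2$ at every admissible $\beta$.

The function $\Pi$ is continuous, nondecreasing and positive on $(0,1]$, and $\Pi(1)=1$. Hence $nt^2\Pi(t)=1$ has a unique solution $t_*\in(0,1]$, which we call the *threshold* of the constraints. Taking $t=t_*$ in both theorems gives the following.

**Corollary 1 (the threshold determines the price).** *Let the design be nearly-orthogonal and put $\lambda=\max\{1,(t_*^2\ln n)^{-1}\}$. Then, for every $\Omega$,*
$$
c\lambda\le A\le C\lambda\ln n .
$$

### 3.2 Sharpness and examples

**1. Ordered variable selection.** Let $\Omega$ consist of the sets $\{1,\dots,j\}$, $0\le j\le n-d$. Then $\Pi(t)=t^d$ and $t_*=n^{-1/(d+2)}$.

**Proposition 2.** *For ordered selection with $0\le d<n$, and any design whose first $n-d$ columns are linearly independent, $A\asymp n^{2/(d+2)}$ with universal constants.*

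The upper bound of Corollary 1 is therefore attained whenever $n^{2/(d+2)}\ge\ln n$. Although $m(k)\le1$, the price is bounded only if $d$ is at least of order $\ln n$. If the saturated model is admissible, as in polynomial regression with all degrees up to $n-1$, the price is of order $n$.

**2. Hierarchical selection with paired interactions.** Let $n=p=K(K+1)/2$ with $K\ge3$. The predictors are $K$ main effects and their paired interactions. A model is admissible if its size is at most $n-d$ and it contains the main effects of each of its interactions.

**Proposition 3.** *For this $\Omega$, a nearly-orthogonal design and $\sqrt n\le d\le n/2$, we have $t_*\asymp d/n$ and $A\asymp\lambda$.*

Thus the lower bound of Corollary 1 is attained as well. Ordered selection with $d=2$ and hierarchical selection with $d=\lceil n^{3/4}\rceil$ both have $t_*\asymp n^{-1/4}$. Their prices are of orders $\sqrt n$ and $\sqrt n/\ln n$ respectively.

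**3. Equal numbers of admissible models.** The counting principle of the known-variance theory fails by the largest possible margin.

**Proposition 4.** *For all sufficiently large $n=p$ there are families $\Omega_1,\Omega_2$ with the same $m(k)$ for every $k$, both containing all models of size at most $n/2$, such that for every nearly-orthogonal design*
$$
A(X,\Omega_1)\ge cn\qquad\text{and}\qquad A(X,\Omega_2)\le C.
$$

**4. One omitted predictor in each block.** For subspaces spanned by columns, Proposition 1 involves a version of the expectation threshold of Kahn & Kalai (2007). Theorem 1 involves the threshold itself, and this makes a difference.

Let $n=p=s^4$. Split the predictors into blocks of size $s$, and admit the models that omit at least one predictor from each block. Then $\Pi(t)=(1-(1-t)^s)^{n/s}$. For $t=\ln n/(8s)$ we have $(1-t)^s\ge n^{-1/4}$, so $\Pi(t)\le e^{-\sqrt n}$. For a nearly-orthogonal design Theorem 1 gives $A\le C\sqrt n/\ln^2n$.

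In any cover by column spans, however, every transversal of the blocks must contain the omitted set of some $V\in\mathcal V$. A uniformly random transversal then shows that $\sum_Vs^{-(n-\dim V)}\ge1$. With such covers Proposition 1 cannot give less than order $\sqrt n$.

### 3.3 Sparse models and general designs

We now allow any number of predictors.

**Theorem 3 (least favourable designs).** *Let $0<\eta\le1$, and let $\Omega$ consist of $N$ models of size at most $\eta n/\ln n$. There are universal constants $c,C>0$ such that:*

1. *For every design, $A\le C\min\{n,N^{2/n}\}$.*
2. *If $X$ has independent $N(0,1)$ entries, then with probability at least $1-8n^{-3}$,*
$$
A\ge c\min\{n,\ N^{2/((1+\eta)n)}\}.
$$

Taking $\eta=1/\ln n$ and $\eta=1$ gives the two parts of the next statement.

**Corollary 2.** *If all $N$ admissible models have size at most $n/\ln^2n$, then, with universal constants,*
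$$
\sup_XA(X,\Omega)\asymp\min\{n,N^{2/n}\}.
$$
*If they have size at most $n/\ln n$, the price is bounded uniformly over designs if and only if $\ln N=O(n)$.*

No symmetry or separation of the admissible models is assumed.

## 4 Concluding remarks

The lower bounds apply to all estimators. They therefore cover plug-in, empirical Bayes and fully Bayesian treatments of the variance alike. For nearly-orthogonal designs, none of these can retain the known-variance bound if $t_*\sqrt{\ln n}\to0$.

Several questions remain. We have not found the exact order of the price for every $\Omega$, and Propositions 2 and 3 show that this requires more information than the order of $t_*$. We do not know whether the term $\ln n$ in Theorem 1 is needed, or whether Theorem 3 extends to larger models. Our constants in Section 3.1 are exponential in $\kappa$, and we make no claim that the estimators can be computed efficiently.

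## 5 Appendix

The constants $c,C$ may change from line to line. Since $1\le A\le n$, we may assume that $n$ is large whenever convenient.

### 5.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Let $\mu=X\beta$ with $\operatorname{supp}\beta\subset M$. Some candidate $V_0\ni\mu$ has weight $D_0=R(|M|)$. Put $\chi_V=\|P_{V+V_0}g\|^2$. Compare (3) at $\hat V$ and at $V_0$, and use
$$
2\sigma\langle g,\hat\mu-\mu\rangle\le\tfrac12\|\hat\mu-\mu\|^2+2\sigma^2\chi_{\hat V}.
$$
This gives
$$
\|\hat\mu-\mu\|^2\le4\sigma^2\chi_{\hat V}-32\hat\sigma^2D_{\hat V}+32\hat\sigma^2D_0
\le4\sigma^2Z+4\sigma^2\|g\|^2\,\mathbb I\{\hat\sigma<\sigma\}+32\hat\sigma^2D_0,
$$
where $Z=\max_V(\chi_V-8D_V)_+$.

We have $\dim V\le D_V$ and $\sum_Ve^{-D_V}\le\sum_{k\ge0}e^{-1-k}+e^{-1}<1$. Since $Ee^{\chi^2_j/4}=2^{j/2}$, it follows that $Ee^{Z/4}\le1+2^{D_0/2}$, and hence $EZ\le CD_0$. Also,
$$
E\|g\|^2\,\mathbb I\{\hat\sigma<\sigma\}\le4n\alpha+E(\|g\|^2-4n)_+\le4n\alpha+4 .
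$$
The claim follows because $D_0\ge1$. $\Box$

*Proposition 1.* Put $d_V=n-\dim V$ and
$$
\hat\sigma^2=et^{-2}\min_{V\in\mathcal V}\|\mathbf y-P_V\mathbf y\|^2/d_V .
$$
A subspace containing $X\beta$ gives $E\hat\sigma^2\le et^{-2}\sigma^2$. A noncentral chi-square variable is stochastically larger than the central one, and $P(\chi^2_d\le xd)\le(ex)^{d/2}$. Hence $P(\hat\sigma<\sigma)\le\sum_Vt^{d_V}$, and Lemma 1 applies. $\Box$

### 5.2 Proof of Theorem 1

Rescale $X$ so that the eigenvalues of $X'X$ lie in $[1/\kappa,1]$. Append an orthonormal basis of the orthogonal complement of its range to obtain an invertible matrix $\bar X$. Observing $\mathbf y$ is equivalent to observing
$$
z=\bar X^{-1}\mathbf y\sim N(b,\sigma^2\Sigma),\qquad\Sigma=(\bar X'\bar X)^{-1},\qquad I\preceq\Sigma\preceq\kappa I, \tag{4}
$$
where $b$ is $\beta$ padded with zeros. The admissible vectors form the cone
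$$
\Theta=\{b\in\mathbb R^n:\{i:b_i=0\}\in\mathcal U\}.
$$
We write $P_{b,\sigma}$ and $E_{b,\sigma}$ for probability and expectation under (4).

Fourier deconvolution has been used to count null coordinates and to estimate their variance (Jin, 2008; Carpentier & Verzelen, 2019; Comminges *et al.*, 2021; Kotekal & Gao, 2024). We apply it to a multilinear polynomial of arbitrary degree. The resulting statistic need not concentrate when the noise is small. We deal with this by the following inequality, which requires only a first moment.

*Reverse hypercontractivity* (Borell, 1982). Let $\Phi\ge0$ be bounded and measurable, and put $\Phi_\rho(x)=E\Phi(\rho x+\sqrt{1-\rho^2}\,g)$. If $\gamma>0$ and $0\le\rho\le(2+2\gamma)^{-1/2}$, then
$$
\big(E\,\Phi_\rho(g)^{-\gamma}\big)^{-1/\gamma}\ge\big(E\,\Phi(g)^{1/2}\big)^2. \tag{5}
$$

Let $\nu$ be a symmetric, compactly supported probability measure on $\mathbb R$ with characteristic function $\psi$. For real coefficients $a_T$, $T\subset[n]$, define
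$$
h(b)=\sum_Ta_T\prod_{i\in T}\psi(b_i),\qquad Q(s)=\sum_{T,T'}|a_Ta_{T'}|\,v(s)^{|T\cap T'|}u(s)^{|T\triangle T'|},
$$
where
$$
u(s)=\int e^{\kappa x^2-s^2x^2/2}\nu(dx),\qquad v(s)=\iint e^{\kappa(x^2+\tilde x^2)-s^2(x-\tilde x)^2/2}\nu(dx)\nu(d\tilde x).
$$

**Lemma 2.** *Suppose that $h\ge1$ on $\Theta$ and that $Q(s)\le\alpha B/s$ for all $s\ge B>0$. Then $A\le C(1+B^2+n\alpha)$.*

*Proof.* Write $h(b)=\int e^{\mathrm i\omega'b}\Lambda(d\omega)$, where $\Lambda=\sum_Ta_T\,\nu^{\otimes T}\otimes\delta_0^{\otimes([n]\setminus T)}$. Define
$$
G_\sigma(z)=\int e^{\mathrm i\omega'z+\sigma^2\omega'\Sigma\omega/2}\Lambda(d\omega),\qquad F(z)=\sup_{0\le\sigma\le1}|G_\sigma(z)|,
$$
and, with an independent $\tilde g\sim N(0,I_n)$,
$$
S(z)=E_{\tilde g}\,F^2\big(z+\Sigma^{1/2}\tilde g/\sqrt2\big).
$$
The function $F$ is bounded, and $E_{b,\sigma}G_\sigma=h(b)$.

*The statistic $S$ is small when the noise is large.* Expand $G_\sigma=\sum_{l\ge0}(\sigma^2/2)^lH_l$, where
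$$
H_l(z)=\int e^{\mathrm i\omega'z}\frac{(\omega'\Sigma\omega)^l}{l!}\Lambda(d\omega).
$$
We have $(\omega'\Sigma\omega)^l/l!\le e^{\kappa\|\omega\|^2}$ and $|E_{b,s}e^{\mathrm i(\omega-\tilde\omega)'z}|\le e^{-s^2\|\omega-\tilde\omega\|^2/2}$. Therefore $E_{b,s}|H_l|^2\le Q(s)$ for every $b$ and $l$. Since $F\le\sum_l2^{-l}|H_l|$, this gives $E_{b,s}F^2\le4Q(s)$. The function $Q$ is nonincreasing, so
$$
P_{b,s}(S\ge1/2)\le8Q\big(\sqrt{s^2+1/2}\big)\le8Q(s). \tag{6}
$$

*The statistic $S$ is large when the noise is small.* Let $b\in\Theta$ and $\sigma\le1/2$. Put $w^2=\sigma^2+1/2<1$ and $\Phi(x)=F^2(b+w\Sigma^{1/2}x)$. Then
$$
E\,\Phi(g)^{1/2}=E_{b,w}F\ge|E_{b,w}G_w|\ge1,\qquad S(b+\sigma\Sigma^{1/2}g)=\Phi_{\sigma/w}(g).
$$
Inequality (5) applies with $\gamma=1/(8\sigma^2)$ and gives $E_{b,\sigma}S^{-\gamma}\le1$. Hence
$$
P_{b,\sigma}(S<1/2)\le2^{-1/(8\sigma^2)}. \tag{7}
$$

Now set
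$$
\hat\sigma=B\inf\{2^j:\ j\in\mathbb Z,\ S(2^{-j}z)\ge1/2\}.
$$
If $\hat\sigma<\sigma$, then $S(2^{-j}z)\ge1/2$ for some $j$ with $2^{-j}\sigma>B$. Summing (6) over these $j$ gives $P(\hat\sigma<\sigma)\le16\alpha$. Since $\Theta$ is a cone, (7) gives $P(\hat\sigma>B2^j)\le2^{-4^j/(8\sigma^2)}$ whenever $2^j\ge2\sigma$. Thus $E\hat\sigma^2\le CB^2\sigma^2$, and Lemma 1 completes the proof. $\Box$

We now prove the theorem. If $\Pi(t)\ge1/2$, it follows from $A\le n$, so assume $\Pi(t)<1/2$. Consider the multilinear extension of the indicator of $\mathcal U$,
$$
f(x)=\sum_{W\in\mathcal U}\prod_{i\in W}x_i\prod_{i\notin W}(1-x_i).
$$
Since $\mathcal U$ is increasing, $f(x)=1$ for every real $x$ with $\{i:x_i=1\}\in\mathcal U$. Expand
$$
f\big(t\mathbf 1+(1-t)x\big)=\Pi(t)+\sum_{T\ne\emptyset}c_T\prod_{i\in T}x_i .
$$
Substitute $x_i=(\xi_i-t)/(1-t)$, with independent Bernoulli$(t)$ variables $\xi_i$, and take second moments. By orthogonality,
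$$
\sum_{T\ne\emptyset}c_T^2\,t^{|T|}\le\sum_{T\ne\emptyset}c_T^2\Big(\frac t{1-t}\Big)^{|T|}\le\Pi(t). \tag{8}
$$

Take $a_\emptyset=0$ and $a_T=2c_T$ otherwise, and let $\nu$ be uniform on $[-2,-1]\cup[1,2]$. Since $\psi(0)=1$, we have $h=2(1-\Pi(t))\ge1$ on $\Theta$. Moreover,
$$
u(s)\le e^{4\kappa-s^2/2},\qquad v(s)\le2e^{8\kappa}/s .
$$
Put $B=\max\{3e^{8\kappa}/t,\sqrt{2\ln n}\}$. For $s\ge B$ these bounds give $v+nu^2\le3e^{8\kappa}/s\le tB/s$.

By the symmetry of $\nu$, the factor $e^{s^2x\tilde x}$ in the definition of $v$ can be replaced by $\cosh(s^2x\tilde x)\ge1$. Hence $v\ge u^2$, and
$$
0\preceq\begin{pmatrix}1&u\\u&v\end{pmatrix}\preceq\begin{pmatrix}1+1/n&0\\0&v+nu^2\end{pmatrix}.
$$
Now $Q(s)$ is the quadratic form of the $n$th tensor power of the first matrix at the vector $(|a_T|)$. Tensor powers preserve the order of positive semidefinite matrices. Together with (8), this gives, for $s\ge B$,
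$$
Q(s)\le e\sum_{T\ne\emptyset}a_T^2(tB/s)^{|T|}\le4e\,\Pi(t)B/s .
$$
Apply Lemma 2 with $\alpha=4e\Pi(t)$. $\Box$

### 5.3 Proof of Theorem 2

Let $P_0=N(0,I_n)$. As in Verzelen (2012), we make pure noise look like a strong admissible signal.

**Lemma 3.** *Let the design be arbitrary. Consider a prior on pairs $(\beta,\sigma)$ with $\beta$ admissible and $0<\sigma\le\varepsilon$. Suppose that the marginal law $P$ of $\mathbf y$ satisfies $P(\mathcal E)\le DP_0(\mathcal E)+1/2$ for all events $\mathcal E$. Then*
$$
A\ge\min\{n/(64D),\ 1/(128\varepsilon^2)\}.
$$

*Proof.* Suppose that (2) holds with $1\le a\le n/(64D)$. Put
$$
\mathcal E=\{\|\mathbf y\|^2<n/2\}\cup\{\|\hat\mu\|^2>n/8\}.
$$
Since $R(0)=1$, the Chebyshev and Markov inequalities give $P_0(\mathcal E)\le16a/n$. Hence $P(\mathcal E)\le3/4$. Outside $\mathcal E$ we have $\|\mathbf y-\hat\mu\|^2\ge n/8$. Under the prior, therefore,
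$$
n/32\le E\|\mathbf y-\hat\mu\|^2\le2n\varepsilon^2+2an\varepsilon^2\le4an\varepsilon^2 .\qquad\Box
$$

We work in the coordinates (4). Set
$$
\delta=e^{2\kappa}t,\qquad\Delta=2\delta,\qquad\varepsilon=\Delta\sqrt{\ln n}.
$$
If $\varepsilon>1/(3\kappa)$, the theorem follows from $A\ge1$. Assume therefore that $\varepsilon\le1/(3\kappa)$, so that $\delta\le1/(6\kappa)$.

The prior will be a Gaussian on the lattice $\Delta\mathbb Z^n$, conditioned to be admissible. The smoothing and rounding devices in Step 1 come from lattice cryptography (Micciancio & Regev, 2007; Peikert, 2010).

*Step 1: the noise hides the lattice.* Let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. For a $q\times q$ matrix $\Gamma\succeq(\varepsilon^2/2)I$ and any $x_0\in\mathbb R^q$, Poisson summation gives
$$
\Big|\Delta^q\sum_{x\in\Delta\mathbb Z^q}\varphi_\Gamma(x-x_0)-1\Big|\le\Big(\sum_{l\in\mathbb Z}n^{-\pi^2l^2}\Big)^q-1\le(1+3n^{-9})^q-1. \tag{9}
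$$

Let $\zeta\sim N(0,\Gamma_0)$, where $\Gamma_0=(1-\varepsilon^2)\Sigma-I/2$, so that $0\prec\Gamma_0\preceq\kappa I$. Given $\zeta$, draw $b_1,\dots,b_n\in\Delta\mathbb Z$ independently with
$$
P(b_i=x\mid\zeta)=\Delta\varphi_{1/2}(x-\zeta_i)/Z(\zeta_i).
$$
By (9), the normalizing constants satisfy $|Z(\zeta_i)-1|\le3n^{-9}$. Hence $P(b=x)\le2\Delta^n\varphi_{(1-\varepsilon^2)\Sigma}(x)$ for $x\in\Delta\mathbb Z^n$. Using (9) again, the density of $z=b+\varepsilon\Sigma^{1/2}g$ is at most
$$
2\Delta^n\sum_x\varphi_{(1-\varepsilon^2)\Sigma}(x)\varphi_{\varepsilon^2\Sigma}(z-x)
=2\varphi_\Sigma(z)\,\Delta^n\sum_x\varphi_{\varepsilon^2(1-\varepsilon^2)\Sigma}\big(x-(1-\varepsilon^2)z\big)\le4\varphi_\Sigma(z). \tag{10}
$$

*Step 2: the zeros of $b$ dominate $W_t$.* We have $P(b_i=0\mid\zeta)\ge\delta e^{-\zeta_i^2}$. By thinning, we can mark some of the zeros so that, given $\zeta$, the indices are marked independently with probabilities $\delta e^{-\zeta_i^2}$.

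Given which of the indices $j<i$ are marked, the density of $\zeta$ is proportional to
$$
\varphi_{\Gamma_0}(\zeta)\prod_{j<i\text{ marked}}e^{-\zeta_j^2}\prod_{j<i\text{ unmarked}}(1-\delta e^{-\zeta_j^2}).
$$
This density is even. The function $-\ln(1-\delta e^{-x^2})=\sum_{l\ge1}\delta^le^{-lx^2}/l$ has second derivative at least $-2\delta/(1-\delta)\ge-1/(2\kappa)$. The Hessian of minus the log-density is therefore at least $I/(2\kappa)$.

By the variance inequality of Brascamp & Lieb (1976), a Hessian bounded below by $\theta I$ implies that each coordinate has variance at most $1/\theta$. So the conditional mean of $\zeta_i^2$ is at most $2\kappa$. By Jensen's inequality, the conditional probability that $i$ is marked is at least $\delta e^{-2\kappa}=t$.

Revealing the marks one at a time, we can thus couple the marked set to contain $W_t$. Since $\mathcal U$ is increasing, $P(b\in\Theta)\ge\Pi(t)$.

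*Step 3: conclusion.* Condition the law of $b$ on $\Theta$ and take $\sigma=\varepsilon$. By (10) and Step 2, the marginal density of $z$ is at most $4\varphi_\Sigma/\Pi(t)$. Under $P_0$ the density of $z$ is $\varphi_\Sigma$. Lemma 3 with $D=4/\Pi(t)$ proves the theorem. $\Box$

### 5.4 Proofs of Propositions 2–4

We use the standard fact that a binomial variable with integer mean $d$ is at least $d$ with probability at least $1/2$.

*Proposition 2.* Let $V$ be the span of the first $n-d$ columns, and put $\varepsilon=n^{-1/(d+2)}$. For $d\ge1$ the upper bound is Proposition 1 with $\mathcal V=\{V\}$ and $t=\varepsilon$. For $d=0$ it is $A\le n$.

For the lower bound take $X\beta\sim N(0,(1-\varepsilon^2)P_V)$ and $\sigma=\varepsilon$. Then $\mathbf y$ is standard normal on $V$ and has variance $\varepsilon^2$ in the $d$ orthogonal directions. Hence $dP/dP_0\le\varepsilon^{-d}$, and Lemma 3 applies. $\Box$

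*Proposition 3.* A set belongs to $\mathcal U$ if it contains $d$ interactions, and only if it has at least $d$ elements. There are at least $n/2$ interactions, so
$$
\Pi(2d/n)\ge1/2,\qquad\Pi\big(d/(e^2n)\big)\le\binom nd\Big(\frac d{e^2n}\Big)^d\le e^{-d}\le\frac1n.
$$
Thus $d/(e^2n)\le t_*\le2d/n$. Corollary 1 gives $A\ge c\lambda$.

For the upper bound we use Lemma 2. Let $L^2=\ln n/(8\kappa)$, and let $\nu$ have the triangular density on $[-L,L]$. This density is at most $1/L$, and $\psi\ge0$. Put $l=\lceil\ln n\rceil$. Take $a_T=\binom dl^{-1}$ if $|T|=l$, and $a_T=0$ otherwise. Every $b\in\Theta$ has at least $d$ zeros, so $h\ge1$ on $\Theta$.

Set $B=\max\{2\sqrt\kappa,\,32n/(dL)\}$ and $\theta=d/(8n)$. For $s\ge B$,
$$
u(s)\le\frac4{sL}\le\theta\frac Bs,\qquad v(s)\le\frac{4n^{1/4}}{sL}\le n^{1/4}\theta\frac Bs .
$$
For independent uniform $l$-sets $T,T'$ and $x>0$, summing over the subsets of $T$ gives $Ex^{|T\cap T'|}\le(1+xl/n)^l$. For large $n$ we have $l\le d/2$ and $8l\,n^{1/4}\le d$. Therefore
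$$
Q(s)\le\frac Bs\Big(\frac{2n}d\Big)^{2l}\theta^{2l}\Big(1+\frac{l\,n^{1/4}}{\theta n}\Big)^l\le\frac Bs\,8^{-l}\le\frac B{ns}.
$$
Lemma 2 gives $A\le C(1+n^2/(d^2\ln n))\le C\lambda$. $\Box$

*Proposition 4.* Put $s=\lceil\ln n\rceil$ and $d=4s$. Fix sets $J,S_0\subset[n]$ with $|J|=\lceil d\sqrt{n\ln n}\rceil$ and $|S_0|=s$. Let $\mathcal S_1$ consist of all $d$-subsets of $J$. For large $n$,
$$
|\mathcal S_1|=n^{(2+o(1))s}\le n^{(3+o(1))s}=\binom{n-s}{3s}.
$$
So there is a family $\mathcal S_2$ of $d$-sets, all containing $S_0$, with $|\mathcal S_2|=|\mathcal S_1|$. Let $\Omega_i$ consist of all models of size at most $n/2$ and the complements of the members of $\mathcal S_i$. The two families have the same $m(k)$.

For $\Omega_1$, take $t=d/|J|\le(n\ln n)^{-1/2}$. Then $\Pi(t)\ge1/2$, and Theorem 2 gives $A\ge cn$.

For $\Omega_2$, cover by the spans of the models of size at most $n/2$ and the span of the columns outside $S_0$. At $t=1/16$ the sum in Proposition 1 is at most $2^n4^{-n}+16^{-s}\le2/n$. Hence $A\le C$. $\Box$

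### 5.5 Proof of Theorem 3

Let $k\le\eta n/\ln n$ be the largest size of an admissible model.

*Upper bound.* We may assume that $k\le n/2$ and $N^{2/n}\le n$. Apply Proposition 1 to the spans of the admissible models, with $t=(nN)^{-1/(n-k)}$. This gives
$$
A\le C(nN)^{2/(n-k)}\le CN^{2/n}n^{k/(n-k)}\le CN^{2/n}.
$$

*Lower bound.* We reveal a uniformly chosen model one predictor at a time. Each included predictor explains a share of the remaining variance that grows with how unlikely its inclusion was. Reducing a residual column by column is familiar from sparse regression codes (Venkataramanan, Sarkar & Tatikonda, 2014). Here the shares adapt to an arbitrary family $\Omega$.

*Step 1: the prior.* Let $M$ be uniform on $\Omega$ and independent of $(X,g)$. Put
$$
\xi_i=\mathbb I\{i\in M\},\qquad q_i=P(\xi_i=1\mid\xi_{<i}),\qquad a_0=4\eta^{-1}\ln n .
$$
Note that $\sum_iEq_i=E|M|\le k$. Define $I_i\ge0$ and $\rho_i\in[0,1)$ by
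$$
I_i=\frac{(\ln(1/q_i)-a_0)_+}{1+\eta},\qquad1-\rho_i^2=e^{-2I_i/n},
$$
with $I_i=0$ if $q_i=0$. With $v_0=1$, set
$$
v_i=v_{i-1}(1-\xi_i\rho_i^2),\qquad\beta_i=\xi_i\rho_i\sqrt{v_{i-1}},\qquad\sigma^2=v_p .
$$
Then $\beta$ is admissible and $\sum_{j\ge i}\beta_j^2+\sigma^2=v_{i-1}$.

*Step 2: the noise is small.* By the chain rule for probabilities,
$$
\ln N=\sum_{i\in M}\ln(1/q_i)+Z,\qquad Z=-\sum_{i\notin M}\ln(1-q_i).
$$
Since $-(1-q)\ln(1-q)\le q$, we have $EZ\le k\le n$. Thus $P(Z>4n)\le1/4$. Also $ka_0\le4n$. On the event $\{Z\le4n\}$, therefore,
$$
\sigma^2=\exp\Big(-\frac2n\sum_{i\in M}I_i\Big)\le e^{16}N^{-2/((1+\eta)n)}=:\varepsilon^2. \tag{11}
$$

*Step 3: the data look like pure noise.* Let $P_X$ be the law of $\mathbf y$ given $X$, and let $\mathcal K$ denote the Kullback–Leibler divergence. Both $X$ and $\mathbf y$ are marginally standard normal. The chain rule and convexity give
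$$
E\,\mathcal K(P_X,P_0)=\sum_iE\,\mathcal K(P_{X_i\mid\mathbf y,X_{<i}},P_0)\le\sum_iE\,\mathcal K(P_{X_i\mid\mathbf y,X_{<i},\xi_{<i}},P_0). \tag{12}
$$

Put $w_i=(\mathbf y-\sum_{j<i}\beta_jX_j)/\sqrt{v_{i-1}}$. Conditioning on $(\mathbf y,X_{<i},\xi_{<i})$ is the same as conditioning on $(w_i,X_{<i},\xi_{<i})$. Given $M$, the array $(w_i,X_{<i})$ is standard normal, so it is independent of $M$. The conditional law on the right of (12) is therefore
$$
(1-q_i)P_0+q_iN\big(\rho_iw_i,(1-\rho_i^2)I_n\big).
$$

If $\rho_i=0$, its divergence from $P_0$ is zero. Otherwise, let $L_i$ be the density of the second component with respect to $P_0$. Fix $\xi_{<i}$, and let $E_1$ denote expectation with $w_i\sim P_0$ and $X_i$ drawn from that component. By Jensen's inequality, the first component contributes at most zero to the divergence. The divergence averaged over $w_i$ is thus at most
$$
q_iE_1\ln(1+q_iL_i)\le\eta^{-1}q_iE_1(q_iL_i)^\eta .
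$$

Write $X_i=\rho_iw_i+\sqrt{1-\rho_i^2}\,\tilde g$. Then
$$
\ln L_i=I_i+\tfrac12\langle X_i-\tilde g,\ X_i+\tilde g\rangle .
$$
The two vectors in the inner product are independent, with coordinate variances $2(1\mp\sqrt{1-\rho_i^2})$. So $\ln L_i$ has the law of $I_i+\rho_i\langle g_1,g_2\rangle$, where $g_1,g_2$ are independent standard normal vectors. Using $1-\eta^2\rho_i^2\ge(1-\rho_i^2)^{\eta^2}$, we obtain
$$
E_1(q_iL_i)^\eta=q_i^\eta e^{\eta I_i}(1-\eta^2\rho_i^2)^{-n/2}\le q_i^\eta e^{\eta(1+\eta)I_i}=e^{-\eta a_0}=n^{-4}.
$$
Hence (12) is at most $k/(\eta n^4)\le n^{-3}$.

By the Markov and Pinsker inequalities, with probability at least $1-8n^{-3}$ the design is such that $P_X$ is within total variation distance $1/4$ of $P_0$. Fix such a design and condition the prior on $\{Z\le4n\}$. This changes the law of $\mathbf y$ by at most $1/4$ in total variation. Lemma 3, with $D=1$ and $\varepsilon$ from (11), completes the proof. $\Box$
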